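\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{lemma}[theorem]{\bf Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{\bf Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof: }}

\title{\textbf{A Local--Global Characterization of Determinantal Polynomials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the existence of a monic determinantal representation (MDR) of size $k$ is decided on subspaces whose dimension is linear in $k$. A real polynomial $f$ with $f(0)=1$, of any degree and in any number of variables, has a \textit{symmetric} MDR of size $k$ if and only if its restrictions to all subspaces of dimension at most $k+1$ have one. The same holds for \textit{Hermitian} MDRs with $2k$ in place of $k+1$. A single general subspace of that dimension suffices, and each MDR on it extends uniquely. Neither number can be lowered by more than one. When the size equals the degree, three variables suffice in the symmetric case if the general plane section is smooth, and four suffice in the Hermitian case if the general surface section has at most rational double points. Irreducibility cannot replace these hypotheses. If the size is left free, no number of variables suffices in general, even for polynomials of degree at most $8$.
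\end{abstract}

\section{Introduction}
This paper concerns the problem of deciding which real polynomials can be written as $\det(I+x_1A_1+\dots+x_nA_n)$ with symmetric or Hermitian matrices $A_i$ of a given size $k$. Such a monic determinantal representation (MDR) describes the region around the origin bounded by the polynomial as a feasible set of semidefinite programming. We prove that the problem is local, in the sense that every obstruction to an MDR of size $k$ already occurs on a subspace of small dimension.

A polynomial with an MDR is a real zero (RZ) polynomial. In two variables this is the only obstruction, by the theorem of Helton and Vinnikov \cite{HV}. In more variables there are others \cite{Br,NT}, and it is a basic question to find the conditions for existence and the smallest size \cite{NPT}. There are explicit criteria for multiaffine polynomials \cite{KPV,AV}, and the general question can be translated into the existence of certain sheaves \cite{KV,HK}. Dey and Pillai \cite{DP} answered it for quadratic polynomials. They showed that $\x^TA\x+b^T\x+1$ has a symmetric (Hermitian) MDR of size $2$ exactly when $\frac14bb^T-A$ is positive semidefinite of rank at most $2$ (at most $3$). Our starting point is that this condition can be tested on subspaces of dimension $3$ (respectively $4$). For size $k$, counting matrix entries as in \cite{NT} gives a test on subspaces of dimension $\binom{k+1}{2}+1$ (respectively $k^2+1$). We know of no better bound in the literature.

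Our main result is that dimension $k+1$ suffices in the symmetric case and dimension $2k$ in the Hermitian case (Theorem \ref{main}). Nothing is assumed about the degree, the factors or the singularities of the polynomial, so the result also covers powers of a polynomial and sizes larger than the degree. Moreover, restriction to one general subspace of that dimension is a bijection on MDRs. Both numbers are optimal for $k=2$ and within one of optimal for every $k$. When the size equals the degree and the singularities are mild, we show that the numbers $3$ and $4$ of the quadratic case are valid in every degree (Theorem \ref{threefour}). Here mild means a smooth general plane section in the symmetric case, and a general surface section with at most rational double points in the Hermitian case. Under a further condition, for instance an irreducible indefinite leading form, the same test decides whether there is an MDR of any size (Corollary \ref{anysize}). For arbitrary polynomials of degree at most $8$, that last question cannot be decided in any bounded number of variables (Theorem \ref{nolocal}).

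The proof of the main result uses the quadratic map $u\mapsto(u^*u,u^*A_1u,\dots,u^*A_nu)$. Its connection with dual varieties goes back to Kippenhahn. Plaumann, Sinn and Weis \cite{PSW} describe in this way the convex hull of the joint numerical range. The small dimension of dual varieties and of sets of extreme points underlies the lower bounds of Mignon and Ressayre \cite{MR} and of Li and Shu \cite{LS}. We use it instead to construct representations. When there are enough variables, the Zariski closure of the whole image of the quadratic map turns out to be one of finitely many varieties attached to the polynomial, and this allows the map to be lifted from a subspace.

The closest precedent for the four variable statement is the theorem of Ravindra and Srinivas \cite{RS} that a normal complex projective variety of dimension at least four has the same divisor class group as its general hyperplane section. It suggested our statement, although our proof glues the matrices directly and does not use it. For determinantal schemes of higher codimension, Gorla \cite{Go} showed that lifting from a general hyperplane section can fail.

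\section{Preliminaries}
Throughout, $f\in\R[\x]$ is a polynomial of degree $d$ in $\x=(x_1,\dots,x_n)$ with $f(0)=1$. Let $U\subseteq\R^n$ be a linear subspace. A \textit{monic Hermitian determinantal representation} (MHDR) of size $k$ of the restriction $f|_U$ is a real linear map $L$ from $U$ to the Hermitian $k\times k$ matrices such that
\[
f(\x)=\det(I+L(\x))\qquad\text{for all }\x\in U.
\]
It is a \textit{monic symmetric determinantal representation} (MSDR) if its values are real. We write MDR for either kind. Two MHDRs (MSDRs) are \textit{equivalent} if they are conjugate by a constant unitary (orthogonal) matrix.

The nonzero eigenvalues of $L(\x)$ are the numbers $-1/t$, where $t$ runs through the roots of $t\mapsto f(t\x)$ with multiplicity. So these roots are real, which is the \textit{RZ property}, and $\rank L(\x)$ equals the degree of $t\mapsto f(t\x)$. In particular $L(\x)=0$ exactly when $f(t\x)\equiv1$. We recall the following result of Netzer and Thom.

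\begin{theorem}[{\cite[Proposition 2.6 and Theorem 2.7]{NT}}]\label{cone}
If $f$ has an MSDR (MHDR) and $t\mapsto f(t\x)$ has $d$ negative roots for some $\x\in\R^n$, then $f$ has an MSDR (MHDR) of size $d$.
\end{theorem}

A property holds for a \textit{general} subspace, or a general tuple of vectors, if it holds outside a proper algebraic subset. This subset may depend on $f$ and $k$, but not on an MDR. A property that holds on a dense semialgebraic set holds at a general point.

We use the following standard facts from \cite[Chapters 2, 8 and 9]{BCR}. A semialgebraic set is a finite disjoint union of connected Nash (that is, semialgebraic and analytic) manifolds. The image of a connected Nash manifold under a Nash map has irreducible Zariski closure, whose dimension is the maximal rank of the map, and this rank is attained on a dense open set. A general point of the target of a Nash map is a regular value (Sard). A continuous semialgebraic map is locally trivial over a dense open semialgebraic set (Hardt). We also use \textit{biduality}: an irreducible complex projective variety is the dual of its dual variety \cite[Chapter 1, Theorem 1.1]{GKZ}.

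\section{Polynomials with Monic Determinantal Representations of size $k$}\label{seck}
It is convenient to work with forms. Let $V=\R\times\R^n$ and $e=(1,0)$, and let $F$ be a real form of degree $N\geq1$ on $V$ with $F(e)=1$. Fix $m$ with $2\leq m\leq n$, and let $\mathcal G$ be the Grassmannian of subspaces $W\subseteq V$ of dimension $m+1$ that contain $e$. Given $W$, we write $\pi:V^*\to W^*$ for restriction of linear functionals, and also for its complexification.

\subsection{Strata and their Dual Varieties}
Write $F=\prod F_i^{r_i}$ with pairwise nonproportional irreducible real forms $F_i$. For $p\in V$ let $\mu(p)$ be the multiplicity of $t=0$ as a root of $F(p+te)$. Divide $\{p\in V: p\neq0,\ F(p)=0\}$ into finitely many connected Nash manifolds, called \textit{strata}, each invariant under positive scaling. We choose them so that on each stratum $\mu$ is constant, and each $F_i$ and each gradient $\nabla F_i$ vanishes either identically or nowhere.

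The conormal bundle of a stratum $S$ is the connected Nash manifold
\[
\mathcal N(S)=\{(p,\xi)\in S\times V^*:\ \xi \text{ vanishes on } T_pS\}.
\]
Put $\gamma(p,\xi)=\xi$, and let $D_S\subseteq V^*\otimes\C$ be the Zariski closure of the image of $\gamma$. It is an irreducible cone defined over $\R$. We call $S$ \textit{admissible} if $\xi(e)\neq0$ for some $\xi\in D_S$. Define
\[
\D=\bigcup\{D_S:\ S\text{ admissible},\ \dim D_S\leq m-1\},\qquad J_\xi=\overline{\D+\C\xi}\quad(\xi\in V^*).
\]
These objects are chosen once, without reference to any subspace or representation.

Let $\mathcal N_W(S)$ be the part of $\mathcal N(S)$ lying over $S\cap W$. If $W$ is transversal to $S$, then $(p,\xi)\mapsto(p,\pi\xi)$ identifies $\mathcal N_W(S)$ with the conormal bundle of $S\cap W$ in $W$.

\begin{lemma}\label{general}
A general $W\in\mathcal G$ is transversal to all strata, and for each admissible $S$ the following hold at a dense set of points $(p,\xi)\in\mathcal N_W(S)$.
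\begin{enumerate}
\item[(a)] The map $\pi\gamma:\mathcal N_W(S)\to W^*$ has rank $\min(\dim D_S,m)$.
\item[(b)] $\xi(e)\neq0$, and $J_\xi$ contains no nonzero element of $\ker\pi$.
\end{enumerate}
\end{lemma}
\pf No stratum meets the line $\R e$, so transversality follows from Sard's theorem. Since $p\in T_pS\cap W$ for $p\in S\cap W$, a transversal $W$ meets only strata of codimension $c\leq m$. Fix such an admissible $S$. Fix also a point $(p,\xi)\in\mathcal N(S)$ at which $\xi(e)\neq0$ and $\gamma$ has rank $\dim D_S$. These points are dense in $\mathcal N(S)$. We first show that a general $W\in\mathcal G$ \textit{containing $p$} is transversal at $p$ and satisfies (a) and (b) at $(p,\xi)$.

Let $h$ be the Hessian of the function $\xi|_S$ at its critical point $p$. It is a quadratic form on $T=T_pS$. If $S$ is written locally as the graph of a map $g$ with values in $\R^c$, then $\gamma$ becomes $(y,\eta)\mapsto(-\eta\,dg_y,\eta)$. Hence $\dim D_S=c+\rank h$. For the same reason, if $W$ is transversal at $p$, the rank in (a) is $c+\rank(h|_{T\cap W})$. The ray through $p$ consists of critical points, so $h$ descends to $T/\R p$. Because $e\notin T$, every subspace of dimension $m-c$ of $T/\R p$ equals $(T\cap W)/\R p$ for some $W\in\mathcal G$ transversal at $p$. So for general $W\ni p$ we have $\rank(h|_{T\cap W})=\min(\rank h,m-c)$, which gives (a).

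Each component of $J_\xi$ is an irreducible cone of dimension at most $m$ containing $\xi$. As $\xi(e)\neq0$, the cone $J_\xi\cap e^\perp\cap p^\perp$ has dimension at most $m-1$. When $W$ runs through the members of $\mathcal G$ containing $p$, the space $\ker\pi$ runs through all subspaces of codimension $m-1$ of $e^\perp\cap p^\perp$ that are defined over $\R$. A general one contains no nonzero point of that cone, which gives (b).

Now consider the Nash manifold $\mathcal M=\{(p,\xi,W)\in\mathcal N(S)\times\mathcal G: p\in W\}$. The subset where transversality, (a) or (b) fails is semialgebraic, and we have shown that it has empty interior. Its fibre over a general $W$ is therefore empty or of dimension less than $\dim\mathcal M-\dim\mathcal G=m+1$. Since $\mathcal N_W(S)$ is empty or a manifold of dimension $m+1$, the lemma follows. \qed

\medskip
We shall use (a) in the following form. Let $S$ be admissible and let $O\subseteq\mathcal N_W(S)$ be nonempty and open. Then
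\begin{equation}\label{dense}
\begin{gathered}
\text{if $\pi\gamma(O)$ lies in a variety of dimension at most $m-1$,}\\
\text{then $D_S\subseteq\D$ and $\gamma(O)$ is Zariski dense in $D_S$.}
\end{gathered}
\end{equation}

\subsection{The Quadratic Map of a Representation}
A \textit{representation of $F$ on} a subspace $W\ni e$ is a linear map $A$ from $W$ to the real symmetric $N\times N$ matrices with $A(e)=I$ and $\det A=F|_W$. Symmetric matrices are diagonalizable, so $\dim\ker A(p)=\mu(p)$ for all $p\in W$. Define
\[
q_A:\R^N\to W^*,\qquad q_A(u)(w)=u^TA(w)u,
\]
and use the same name for its complexification. Let $\rho(A)$ be the dimension of the Zariski closure of its image. The differential of $q_A$ at $u$ is twice the transpose of $w\mapsto A(w)u$, so
\[
\rho(A)=\max_{u\in\R^N}\dim A(W)u.
\]
If $p_t$ and $u_t$ are smooth curves with $A(p_t)u_t=0$, then differentiating and multiplying by $u_0^T$ gives
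\begin{equation}\label{conormal}
q_A(u_0)(\dot p_0)=0.
\end{equation}
Thus, when $W$ is transversal to a stratum $S$, the map $q_A$ sends $\ker A(p)$ into the conormal space of $S\cap W$ at $p$. The next lemma shows that one stratum accounts for a Zariski dense part of the image of $q_A$.

\begin{lemma}\label{range}
Let $W\ni e$ be a subspace of any dimension that is transversal to all strata, for example $W=V$. Let $A$ be a representation of $F$ on $W$ with $\rho(A)<\dim W$. Then there are an admissible stratum $S$ and a nonempty open set $O\subseteq\mathcal N_W(S)$ such that $\pi\gamma(O)$ is the image under $q_A$ of a nonempty open subset of $\R^N$.
\end{lemma}
\pf Put $\rho=\rho(A)$, and let $\Omega\subseteq\R^N$ be the open set on which $\dim A(W)u=\rho$. The set
\[
E=\{(p,u)\in W\times\Omega:\ p\neq0,\ A(p)u=0\}
\]
is a vector bundle over $\Omega$ of rank $\dim W-\rho>0$ with its zero section removed. So it is a nonempty manifold of dimension $N+\dim W-\rho$, and its projection to $\Omega$ is open.

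Let $j$ be the least value of $\mu(p)$ on $E$, and let $Z_j=\{p\in W: p\neq0,\ \mu(p)=j\}$. The kernels of $A$ form a vector bundle over $Z_j$. Hence the points $p\in Z_j$ for which $\ker A(p)$ meets $\Omega$ form a nonempty open subset of $Z_j$. As $Z_j$ is a finite union of locally closed sets $S\cap W$, this subset contains a point $p$ near which $Z_j$ coincides with a single $S\cap W$. Put $K=\ker A(p)$ and choose $u\in K\cap\Omega$. By upper semicontinuity of $\mu$ and minimality of $j$, the manifold $E$ coincides near $(p,u)$ with the bundle of kernels over $S\cap W$.

The tangent space of $E$ at $(p,u)$ is contained in
\[
\{(w,u')\in W\times\R^N:\ A(w)u+A(p)u'=0\}.
\]
This space has dimension at most $N+\dim W-\rho$, so the two are equal. Projecting to $W$ and using that the range of $A(p)$ is $K^\perp$, we get
\[
T_p(S\cap W)=\{w\in W:\ v^TA(w)u=0\text{ for all }v\in K\}.
\]
This says that the differential of $q_A|_K$ at $u$ maps onto the conormal space of $S\cap W$ at $p$. Therefore the map $(p',u')\mapsto(p',q_A(u'))$, from the bundle of kernels to the conormal bundle of $S\cap W$, is a submersion at $(p,u)$. Let $O$ correspond to the image of a small neighbourhood of $(p,u)$ in $E$. Since the projection $E\to\Omega$ is open, $\pi\gamma(O)$ has the required form. The stratum is admissible because $q_A(u)(e)=\|u\|^2\neq0$. \qed

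\subsection{Extension of MSDRs and MHDRs}
\begin{proposition}\label{extend}
Let $W\in\mathcal G$ be as in Lemma \ref{general}, and let $A$ be a representation of $F$ on $W$ with $\rho(A)\leq m-1$. Then there is exactly one representation $\tilde A$ of $F$ on $V$ with $\tilde A|_W=A$ and $\rho(\tilde A)\leq m-1$.
\end{proposition}
\pf Let $Y$ be the Zariski closure of $q_A(\C^N)$. It is an irreducible cone of dimension at most $m-1$.

\medskip\noindent\textit{Step 1: construction of $\tilde A$.} Take $S$ and $O$ from Lemma \ref{range}, so that $\pi\gamma(O)$ is Zariski dense in $Y$. By (\ref{dense}), $D_S\subseteq\D$ and $\gamma(O)$ is Zariski dense in $D_S$. At a dense set of points $(p,\xi)\in O$, Lemma \ref{general}(b) gives two facts. First, $\D\cap\ker\pi=0$. Since $\D$ is a closed cone, $\pi|_\D$ is a finite map, and so $\pi(D_S)=Y$. Second, $\xi$ is the only point of $\D$ lying over $\pi\xi$. The points of $Y$ with exactly one preimage in $\D$ thus form a Zariski dense constructible set, which contains a nonempty Zariski open set. In particular $\pi:D_S\to Y$ is finite and birational.

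Hence every coordinate function on $D_S$ is a rational function on $Y$ that is integral over $\C[Y]$. Its pullback by the dominant map $q_A:\C^N\to Y$ is a rational function integral over $\C[u_1,\dots,u_N]$, so it is a polynomial. We obtain a polynomial map
\[
\tilde q:\C^N\to D_S\qquad\text{with}\qquad\pi\tilde q=q_A.
\]
It is the only polynomial map into $\D$ that lifts $q_A$, because general fibres consist of one point. The maps $\overline{\tilde q(\bar u)}$ and $t^{-2}\tilde q(tu)$ are also such lifts. So $\tilde q$ is real and homogeneous of degree two. This means that $\tilde q=q_{\tilde A}$ for a linear map $\tilde A$ from $V$ to the real symmetric matrices. By construction $\tilde A|_W=A$ and $\rho(\tilde A)\leq m-1$.

It remains to prove $\det\tilde A=F$ and uniqueness. Both $\det\tilde A$ and $F$ have degree $N$ and take the value $1$ at $e$. So we fix $i$ and show that $F_i^{r_i}$ divides $\det\tilde A$.

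\medskip\noindent\textit{Step 2: kernel vectors along $F_i=0$.} For each $w\in W$ the polynomial $F_i(w+te)$ is nonconstant with real roots. Hence the zeros of $F_i$ in $W$ have codimension one. By transversality, some stratum $S_i\subseteq\{F_i=0\}$ of codimension one meets $W$. It follows that $F_i$ is irreducible over $\C$ and that $S_i$ is Zariski dense in its complex zero set $X_i$. So $S_i$ consists of smooth points of $X_i$, it is open in $X_i(\R)$, and $D_{S_i}$ is the cone over the dual variety of $X_i$.

Let $p\in S_i\cap W$ and let $v\in\ker A(p)$ be a unit vector. By (\ref{conormal}), $q_A(v)$ is conormal to $S_i\cap W$, and its value at $e$ is $1$. Thus $q_A(v)=\pi\xi(p)$, where $\xi(p)$ is the conormal of $S_i$ at $p$ with value $1$ at $e$. So $S_i$ is admissible and $\pi\gamma(\mathcal N_W(S_i))\subseteq Y$. By (\ref{dense}),
\begin{equation}\label{gauss}
\begin{gathered}
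\text{the lines $\R\,\xi(p)$, for $p$ in any nonempty open subset of $S_i\cap W$,}\\
\text{have Zariski dense union in $D_{S_i}$.}
\end{gathered}
\end{equation}

Call $p$ \textit{good} if $\xi(p)$ satisfies Lemma \ref{general}(b). Good points are dense in $S_i\cap W$. The difference $\tilde q(v)-\xi(p)$ lies in $J_{\xi(p)}\cap\ker\pi$, so
\begin{equation}\label{lift}
\tilde q(v)=\xi(p)
\end{equation}
at good points, and at all points of $S_i\cap W$ by continuity. For every $u$, the vector
\[
d\tilde q_v(u)=\lim_{t\to0}\ t^{-1}\bigl(\tilde q(v+tu)-\xi(p)\bigr)
\]
lies in $J_{\xi(p)}$. So at a good point the image of $d\tilde q_v$ meets $\ker\pi$ only in $0$. This image is the annihilator of $\Lambda_v=\{z\in V:\tilde A(z)v=0\}$, and $\ker\pi$ is the annihilator of $W$. Therefore
\begin{equation}\label{transv}
\Lambda_v+W=V\qquad\text{if $p$ is good.}
\end{equation}

\medskip\noindent\textit{Step 3: the determinant.} The kernel of $A$ has constant dimension $j\geq r_i$ on $S_i\cap W$. Choose a nonempty open subset on which it has an analytic orthonormal basis $v_1(p),\dots,v_j(p)$ and on which each $\Lambda_{v_a(p)}$ has constant dimension. Choose a good point $p_0$ in this subset, and fix $a$. By (\ref{transv}), for $p$ near $p_0$ there are linear maps $\sigma_p:V/W\to\Lambda_{v_a(p)}$, analytic in $p$, that are right inverse to the quotient map. The map
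\[
\Psi(p,y)=p+\sigma_p(y),\qquad p\in S_i\cap W,\quad y\in V/W,
\]
is an immersion at $(p_0,0)$. It takes a small neighbourhood of this point onto a connected analytic hypersurface $H_a\subseteq V$ through $p_0$, and
\[
\tilde A(\Psi(p,y))\,v_a(p)=0 .
\]
By (\ref{conormal}), applied to $\tilde A$, and by (\ref{lift}), the conormal line of $H_a$ at $\Psi(p,y)$ is $\R\,\xi(p)$.

As $\det\tilde A$ vanishes on $H_a$, so does one of its irreducible complex factors $G$. The hypersurface $H_a$ is Zariski dense in $\{G=0\}$. Hence the cone over the dual variety of $\{G=0\}$ is the Zariski closure of the union of the conormal lines of $H_a$, which is $D_{S_i}$ by (\ref{gauss}). Biduality gives $\{G=0\}=X_i$. So $H_a$ is a neighbourhood of $p_0$ in $S_i$, and on it $\tilde A$ has a continuous kernel vector that equals $v_a(p_0)$ at $p_0$.

These $j$ kernel vectors remain independent near $p_0$. Thus $\det\tilde A$ vanishes to order at least $r_i$ on a Zariski dense subset of $X_i$, and $F_i^{r_i}$ divides it.

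\medskip\noindent\textit{Step 4: uniqueness.} Let $B$ be a representation of $F$ on $V$ with $B|_W=A$ and $\rho(B)\leq m-1$. By Lemma \ref{range}, applied on $V$, the Zariski closure of the image of $q_B$ is $D_{S'}$ for an admissible stratum $S'$. Its dimension is $\rho(B)$, so it lies in $\D$. Thus $q_B$ is a lift of $q_A$ into $\D$, and $q_B=\tilde q$ by Step 1. \qed

\medskip
We now obtain the main theorem.

\begin{theorem}\label{main}
Let $f\in\R[x_1,\dots,x_n]$ with $f(0)=1$, let $k\geq1$, and let $U\subseteq\R^n$ be a general subspace of dimension $m\leq n$.
\begin{enumerate}
\item If $m\geq k+1$, every MSDR of size $k$ of $f|_U$ extends to a unique MSDR of size $k$ of $f$.
\item If $m\geq 2k$, every MHDR of size $k$ of $f|_U$ extends to a unique MHDR of size $k$ of $f$.
\end{enumerate}
Consequently, $f$ has an MSDR (MHDR) of size $k$ if and only if its restriction to every subspace of dimension at most $k+1$ (at most $2k$) has one.
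\end{theorem}
\pf A general restriction has degree $d$, so there is nothing to prove if $k<d$. Otherwise put $\hat f=x_0^kf(\x/x_0)$ and $W=\R e\oplus U$.

The MSDRs of size $k$ of $f|_U$ correspond to the representations $x_0I+L(\x)$ of $F=\hat f$ on $W$, and likewise for $f$ and $V$. All these representations have $\rho\leq k\leq m-1$. So Proposition \ref{extend} gives the first assertion.

For the second, identify $\C^k$ with $\R^{2k}$ and let $\mathsf J$ be multiplication by $\sqrt{-1}$. The MHDRs of size $k$ correspond to those representations of $F=\hat f^{\,2}$ that commute with $\mathsf J$. For these, $A(w)u$ is orthogonal to $\mathsf Ju$, so $\rho\leq2k-1\leq m-1$. Let $\tilde A$ be the extension of such an $A$ given by Proposition \ref{extend}. Then $\mathsf J^{-1}\tilde A\mathsf J$ is another extension with the same value of $\rho$. By uniqueness $\tilde A$ commutes with $\mathsf J$, and it is the only extension that does.

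The last assertion follows, being trivial when $n$ is below the stated dimension. \qed

\medskip
The RZ property of $f$ is not assumed in Theorem \ref{main}. It follows from the existence of one MDR on $U$. Also, restriction commutes with conjugation, so $f$ and $f|_U$ have the same equivalence classes of MDRs of size $k$. The next corollary says that a lower bound on the size always survives restriction to linearly many variables.

\begin{corollary}
Let $s(f)$ and $h(f)$ be the least sizes of an MSDR and of an MHDR of a nonconstant $f$, with the value $\infty$ if there is none. For a general subspace $U$ of dimension $m\geq1$,
\[
s(f|_U)\geq\min\{s(f),\,m\},\qquad h(f|_U)\geq\min\{h(f),\,\lfloor m/2\rfloor+1\}.
\]
\end{corollary}
\pf Apply Theorem \ref{main} to the finitely many sizes $k\leq m-1$, respectively $k\leq m/2$. \qed

\begin{example}\label{ball}
Let $k\geq2$, $n>k^2$ and $f=1-\|\x\|^2$. An MDR of $f$ is an injective linear map, since $f(t\x)\not\equiv1$ for $\x\neq0$. So $f$ has no MDR of size $k$. On the other hand,
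\[
\det\begin{bmatrix}1&z^*\\ z&I_{k-1}\end{bmatrix}=1-\|z\|^2\qquad(z\in\C^{k-1}).
\]
Hence all restrictions to $k-1$ variables have an MSDR of size $k$, and all restrictions to $2k-2$ variables have an MHDR of size $k$. The numbers $k+1$ and $2k$ therefore cannot be lowered by more than one. For $k=2$ they cannot be lowered at all, because by \cite{DP} all restrictions of $f$ to $2$ variables have an MSDR of size $2$, and all restrictions to $3$ variables have an MHDR of size $2$.
\end{example}

\section{Characterization in three and four variables}
We now consider MDRs whose size is the degree $d\geq1$. Let $X_U$ be the complex projective hypersurface defined by the degree $d$ homogenization of $f|_U$, and put $X=X_{\R^n}$. We use two conditions.
\begin{enumerate}
\item[(S)] For general $U$ of dimension $2$, the curve $X_U$ is smooth.
\item[(H)] For general $U$ of dimension $3$, the surface $X_U$ is normal with at most rational double points.
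\end{enumerate}
The hyperplanes through $(1:0:\dots:0)$ have no base points on $X$, so Bertini's theorem applies to these sections. Thus (S) holds whenever $X$ is normal, (H) holds whenever the singular locus has codimension at least $3$ in $X$, and (H) implies (S).

\subsection{Equivalence Classes and Gluing}
\begin{lemma}\label{count}
If $X_U$ is a smooth curve, then $f|_U$ has finitely many classes of MSDRs of size $d$. If $X_U$ is a normal surface with at most rational double points, then $f|_U$ has at most countably many classes of MHDRs of size $d$.
\end{lemma}
\pf Attach to an MDR $L$ the graded cokernel $M_L$ of $x_0I+L(\x)$ over the complex polynomial ring. It is a maximal Cohen--Macaulay module of rank one over the homogeneous coordinate ring of $X_U$. So it is determined by its sheaf, which is reflexive of rank one, and hence by a divisor class on $X_U$.

An isomorphism $M_L\cong M_{L'}$ lifts to the minimal resolutions. This gives constant invertible matrices $g,g'$ with $g(x_0I+L)=(x_0I+L')g'$. So $g=g'$ and $L'=gLg^{-1}$, where $g$ can be taken real if $L$ and $L'$ are real. Since both are self-adjoint, $g^*g$ commutes with $L$. Then $g(g^*g)^{-1/2}$ is an equivalence between $L$ and $L'$.

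It remains to count divisor classes. For an MSDR of a smooth plane curve the sheaf is a square root of $\mathcal O(d-1)$ \cite[Section 4]{Be}, and there are finitely many of these. A surface in $\mathbb P^3$ with rational double points has a resolution with $H^1(\mathcal O)=0$. The Picard group of the resolution is then finitely generated, and it maps onto the class group of the surface. \qed

\medskip
The following proposition applies to MSDRs with $\Gamma$ the orthogonal group, and to MHDRs with $\Gamma$ the unitary group.

\begin{proposition}\label{glue}
Fix a size $k$ and an integer $m$ with $3\leq m\leq n$. Suppose that
\begin{enumerate}
\item the restriction of $f$ to a general subspace of dimension $m-1$ has at most countably many classes of MDRs of size $k$, and
\item on a general subspace of dimension $m-2$, every MDR of size $k$ has a stabilizer in $\Gamma$ that is finite modulo scalars.
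\end{enumerate}
Then for general $U$ of dimension $m$, restriction is a bijection from the classes of MDRs of size $k$ of $f$ to those of $f|_U$.
\end{proposition}
\pf For vectors $w_1,\dots,w_s\in\R^n$ let $R(w_1,\dots,w_s)$ be the set of tuples $(A_1,\dots,A_s)$ of symmetric (Hermitian) matrices of size $k$ with $\det(I+\sum t_iA_i)=f(\sum t_iw_i)$. These sets form a semialgebraic family. Let $U$ be spanned by a general tuple $(\w,\x_0,\y_0)$, where $\w=(w_1,\dots,w_{m-2})$.

\medskip\noindent\textit{Surjectivity.} Divide the total space of the family, for $s=m$, into Nash manifolds. Our tuple is a regular value of the projection from each of them. Hence any given element of $R(\w,\x_0,\y_0)$ lies on a smooth local section
\[
\bigl(\mathbf A(\x,\y),\,B(\x,\y),\,C(\x,\y)\bigr)\in R(\w,\x,\y),
\]
where $\x$ and $\y$ range over small balls around $\x_0$ and $\y_0$, and $\mathbf A=(A_1,\dots,A_{m-2})$.

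For fixed $\x$, the class of $(\mathbf A,B)$ depends continuously on $\y$ and lies in the countable metric space $R(\w,\x)/\Gamma$. So it is independent of $\y$. Likewise the class of $(\mathbf A,C)$ is independent of $\x$. Thus $\mathbf A(\x,\y)$ stays in one $\Gamma$-orbit. The map from $\Gamma$ onto an orbit has smooth local sections, so after conjugating and shrinking the balls we may assume that $\mathbf A$ is constant.

By the two hypotheses, the set $\mathcal B(z)=\{B:(\mathbf A,B)\in R(\w,z)\}$ is countable for $z$ near $\x_0$ or $\y_0$. Every continuous path in it is therefore constant. It follows first that $B=B(\x)$ and $C=C(\y)$. Next, $B(\x-t\y)+tC(\y)$ lies in $\mathcal B(\x)$ for small $t$, so it equals $B(\x)$. Differentiating at $t=0$ gives
\[
dB_\x(\y)=C(\y).
\]
As $\y$ ranges over an open set, $dB_\x$ is a linear map $L$ independent of $\x$, and $C(\y)=L(\y)$. The identity
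\[
\det\Bigl(I+\sum t_iA_i+sB(\x_0)+L(\y)\Bigr)=f\Bigl(\sum t_iw_i+s\x_0+\y\Bigr)
\]
now holds for $\y$ near $\y_0$, hence for all $\y\in\R^n$. Taking $t_i=s=0$ shows that $L$ is an MDR of $f$. Taking $\y=-\sum t_iw_i-s\x_0$ shows that the self-adjoint matrices $A_i-L(w_i)$ and $B(\x_0)-L(\x_0)$ are nilpotent, hence zero. So $L$ extends the given MDR.

\medskip\noindent\textit{Injectivity.} Finitely many invariant polynomials separate the orbits of the compact group $\Gamma$. So for $s=m-1$ the quotients $R(w_1,\dots,w_s)/\Gamma$ form a semialgebraic family. Its general fibre is countable, hence finite. By Hardt's theorem the family is a finite covering near the general tuple $(\w,\x_0)$.

Let $L,L'$ be MDRs of $f$ with equivalent restrictions to $U$. After conjugation they agree on $U$. They define continuous sections of the covering that agree at $(\w,\x_0)$, and therefore nearby. So for each $\x$ near $\x_0$ we have $L'(\x)=gL(\x)g^{-1}$ for some $g$ in the stabilizer of $(L(w_1),\dots,L(w_{m-2}))$. There are finitely many such $g$ modulo scalars, and for each of them this equation defines a linear subspace of $\R^n$. One of these subspaces must be $\R^n$, so $L$ and $L'$ are equivalent. \qed

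\subsection{MDRs of Size Equal to the Degree}
\begin{theorem}\label{threefour}
Let $f\in\R[x_1,\dots,x_n]$ have degree $d\geq1$ and $f(0)=1$.
\begin{enumerate}
\item If $n\geq3$ and {\rm (S)} holds, then $f$ has an MSDR of size $d$ if and only if its restriction to a general subspace of dimension $3$ has one.
\item If $n\geq4$ and {\rm (H)} holds, then $f$ has an MHDR of size $d$ if and only if its restriction to a general subspace of dimension $4$ has one.
\end{enumerate}
In both cases restriction is a bijection on equivalence classes.
\end{theorem}
\pf We apply Proposition \ref{glue} with $k=d$ and with $m=3$ or $m=4$. Its first hypothesis is Lemma \ref{count}. Under (S), the polynomial $f(tw)$ has $d$ distinct roots for general $w$. So a real symmetric matrix of size $d$ representing it has simple eigenvalues and a finite stabilizer. Under (H), the general curve $X_U$ is smooth, hence irreducible. So an MHDR of size $d$ on such a plane has no nonzero proper invariant subspace, and its stabilizer consists of scalars. This verifies the second hypothesis. \qed

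\medskip
By Example \ref{ball}, the numbers $3$ and $4$ are already needed for $d=2$. The next example shows that (S) and (H) cannot be replaced by irreducibility. Radon--Hurwitz matrices are used in a similar way in \cite{FRS} to produce spaces of matrices with simple eigenvalues.

\begin{example}
Fix any $m$ and put $N=2^m$. By the Radon--Hurwitz construction there is a real $N\times N$ matrix $H(z)$, linear in $z\in\R^m$, with $H(z)^TH(z)=\|z\|^2I$. Choose general real symmetric matrices $D$ and $P$ of size $N$ with $P\succ0$, so that $\Phi(t,s)=\det(I+tD-sP)$ is irreducible over $\C$. For $n>4N^2$ define
\[
f(t,\x)=\Phi(t,\|\x\|^2),\qquad (t,\x)\in\R\times\R^n.
\]
This polynomial has degree $2N$. It is irreducible, because its zero scheme is flat over the integral curve $\Phi=0$ and the fibres are integral quadrics. On any subspace of dimension $m$ we can write $\|\x\|^2=\|z\|^2$ with $z\in\R^m$ depending linearly on $(t,\x)$. There
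\[
f=\det\begin{bmatrix}I+tD&P^{1/2}H(z)^T\\ H(z)P^{1/2}&I\end{bmatrix},
\]
which is an MSDR of size $2N$. However, an MDR of $f$ is injective on $\{0\}\times\R^n$, so $f$ has no MHDR of size $2N$.
\end{example}

\subsection{MDRs of Any Size}
Dey and Pillai showed that if a nonconcave quadratic polynomial has an MDR, then it has one of size $2$. In higher degree, Theorem \ref{cone} and the following lemma give reductions of the same kind. Let $f_d$ be the homogeneous part of $f$ of degree $d$.

\begin{lemma}\label{leading}
Suppose that $f_d$ is irreducible over $\R$ and takes both signs. If $f$ has an MSDR (MHDR), then it has one of size $d$.
\end{lemma}
\pf Let $L$ be an MDR. Since $L(\x)$ has generic rank $d$, the matrix $\bigwedge^dL(\x)$ of its minors of order $d$ has rank one over $\C(\x)$, and its trace is $f_d$. By unique factorization it equals $g\,ab^T$, where $g\in\C[\x]$ and each of the polynomial vectors $a,b$ has coprime entries. The matrix is Hermitian, so we may take $b=\bar a$, where the bar conjugates the coefficients. Then $f_d=g\sum_Ia_I\bar a_I$. The second factor is a nonnegative real polynomial, so by hypothesis it is constant. Hence $a$ is constant. But $a$ is the Pl\"ucker vector of the range of $L(\x)$ for general real $\x$. So all $L(\x)$ have their range in one subspace of dimension $d$, which is real if $L$ is real. Compressing $L$ to this subspace gives the result. \qed

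\begin{corollary}\label{anysize}
Suppose that $f_d$ is irreducible over $\R$ and takes both signs, or that $t\mapsto f(t\x)$ has $d$ negative roots for some $\x$.
\begin{enumerate}
\item If $n\geq3$ and {\rm (S)} holds, then $f$ has an MSDR of some size if and only if its restriction to every subspace of dimension $3$ has an MSDR of some size.
\item If $n\geq4$ and {\rm (H)} holds, the same is true for MHDRs and subspaces of dimension $4$.
\end{enumerate}
\end{corollary}
\pf Suppose that all these restrictions have MDRs, so that $f$ is an RZ polynomial. In the first case $f_d$ is irreducible over $\C$, since otherwise it would have the form $\pm g\bar g$. By Bertini's theorem it stays irreducible on a general subspace of dimension at least $3$, and it takes both signs on a nonempty open set of subspaces. In the second case the RZ property makes the condition on $\x$ open. So in either case Lemma \ref{leading} or Theorem \ref{cone} gives MDRs of size $d$ on a nonempty open set of subspaces. Such a set contains a general subspace, and Theorem \ref{threefour} applies. The converse is clear. \qed

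\medskip
Without hypotheses on $f$ there is no such test, even if the degree is bounded. Thus it is essential in Theorem \ref{main} that the size is fixed. The proof uses the known fact that the cone of positive semidefinite matrices with the sparsity pattern of a long cycle is not generated by elements of small rank \cite{AHMR}. We include the short argument.

\begin{theorem}\label{nolocal}
For every $m\geq1$ there is a real polynomial $f$ of degree at most $8$, with $f(0)=1$, that has no MHDR of any size, although its restriction to every subspace of dimension $m$ has an MSDR.
\end{theorem}
\pf Put $n=2m+2$. Let $\mathcal Q$ be the space of real symmetric $4n\times4n$ matrices $Q=(Q_{jl})$ all of whose $4\times4$ blocks $Q_{jl}$ are symmetric, and write $Q(\x)=\sum x_jx_lQ_{jl}$. Say that $Q$ is a \textit{sum of squares on} $U\subseteq\R^n$ if $Q(\x)=R(\x)^TR(\x)$ on $U$ for some real matrix $R$ of linear forms. The sums of squares on $\R^n$ are the orthogonal projections to $\mathcal Q$ of positive semidefinite matrices, and they form a closed cone because $I\in\mathcal Q$. By duality, applied on $U$, the matrix $Q$ is a sum of squares on $U$ if and only if $\tr(QP)\geq0$ for all positive semidefinite $P\in\mathcal Q$ with range in $U\otimes\R^4$.

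\medskip\noindent\textit{Step 1: a sum of squares on small subspaces only.} Let $\mathcal K$ be the convex cone generated by the positive semidefinite elements of $\mathcal Q$ of rank at most $4m$. It has a compact base, so it is closed. We claim that some positive semidefinite $P\in\mathcal Q$ is not in $\mathcal K$.

Choose $y_1,\dots,y_n\in\R^4$, any four of them independent, with indices modulo $n$. Put $z_{2j-1}=\varepsilon_j\otimes y_j$ and $z_{2j}=\varepsilon_j\otimes y_{j+1}$, where the $\varepsilon_j$ are the standard basis of $\R^n$. These $2n$ vectors are independent. For a symmetric matrix $C=(c_{ab})$ let $P_C=\sum c_{ab}z_az_b^T$. The $(j,l)$ block of $P_C$ has its columns in $\langle y_j,y_{j+1}\rangle$ and its rows in $\langle y_l,y_{l+1}\rangle$. If the block is symmetric, both lie in the intersection of these planes. It follows that $P_C\in\mathcal Q$ exactly when $C$ is \textit{cyclic}, meaning that $c_{ab}=0$ unless $a-b\equiv0,\pm1\pmod{2n}$.

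Let $M$ be the adjacency matrix of the cycle of length $2n$, and let $M'$ be obtained from it by changing the sign on one edge. The eigenvalues of $M'$ are $2\cos\frac{(2l+1)\pi}{2n}$, so $C=I+cM'\succeq0$ for some $c>\frac12$. Suppose $P_C\in\mathcal K$. Each summand has its range in the span of the $z_a$. So $C$ is a sum of cyclic positive semidefinite matrices $C_\nu$ of rank at most $4m<2n-2$.

If all edge entries of a cyclic matrix are nonzero, a kernel vector is determined by two consecutive coordinates, and the rank is at least $2n-2$. Hence each $C_\nu$ vanishes on some edge. The signs on its other edges can then be changed at will by conjugating with a diagonal matrix of signs. So the change of edge signs that turns $C$ into $I-cM$ keeps every $C_\nu$ positive semidefinite. This is impossible, since $I-cM$ has the eigenvalue $1-2c<0$. The claim follows.

Separating $P_C$ from $\mathcal K$ gives a matrix $Q\in\mathcal Q$ that is a sum of squares on every subspace of dimension at most $m$, but not on $\R^n$.

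\medskip\noindent\textit{Step 2: the polynomial.} Let $T$ be a real symmetric $4\times4$ matrix of new variables, and put
\[
f(T,\x)=\det\bigl(I+T-Q(\x)\bigr).
\]
On a subspace of dimension $m$ we have $Q(\x)=R(\x)^TR(\x)$, and $f$ is the determinant of
\[
\begin{bmatrix}I+T&R(\x)^T\\ R(\x)&I\end{bmatrix}.
\]

Suppose that $A(T)+B(\x)$ is an MHDR of $f$. Then $A(T)$ and $T$ have the same nonzero eigenvalues. So $A$ preserves ranks, orthogonal projections, the semidefinite order and the trace inner product. With $E_{ab}$ the matrix units, the $A(E_{aa})$ are projections of rank one whose sum is a projection. Hence $A(E_{aa})=E_{aa}\oplus0$ in a suitable orthonormal basis. For $a\neq b$, the inequalities $\pm(E_{ab}+E_{ba})\preceq E_{aa}+E_{bb}$ show that $A(E_{ab}+E_{ba})$ is supported in the rows and columns $a,b$. By the inner products, its diagonal is zero and its two other entries have modulus one. The image of the all-ones matrix has rank one, so multiplying the basis vectors by phases makes all these entries equal to $1$. Thus we may assume $A(T)=T\oplus0$.

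Write $B(\x)$ in corresponding blocks $B_{11},B_{21},B_{22}$. Comparing the terms of degree four in $T$ gives $\det(I+B_{22}(\x))=1$, so $B_{22}=0$. Taking a Schur complement, we get
\[
f=\det\bigl(I+T+B_{11}(\x)-B_{21}(\x)^*B_{21}(\x)\bigr).
\]
The terms of degree three in $T$ now give $\tr\bigl(\operatorname{adj}(T)(B_{11}-B_{21}^*B_{21}+Q)\bigr)=0$. The adjugates span the real symmetric matrices, so the part quadratic in $\x$ yields
\[
Q=\operatorname{Re}(B_{21}^*B_{21})=(\operatorname{Re}B_{21})^T(\operatorname{Re}B_{21})+(\operatorname{Im}B_{21})^T(\operatorname{Im}B_{21}).
\]
This contradicts the choice of $Q$. \qed

\section{Conclusion}
The MDRs of size $k$ of an arbitrary real polynomial with constant term $1$ are those of its restriction to a general subspace, of dimension $k+1$ in the symmetric case and $2k$ in the Hermitian case. Hence existence and classification in any number of variables reduce to these dimensions. Under the conditions (S) and (H), MDRs of size equal to the degree are decided in three and four variables respectively, just as for quadratic polynomials. Example \ref{ball} and Theorem \ref{main} show that the least test dimension for size $k\geq3$ is $k$ or $k+1$ in the symmetric case, and $2k-1$ or $2k$ in the Hermitian case. We have not determined which values occur. Our results also keep the polynomial fixed, and we do not know whether the existence of a linear matrix inequality of size $k$ for a convex set is decided by its sections of dimension $O(k)$.

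\end{document}
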